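# Learning Horn Programs: Hierarchies, Cycles and an Application to Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reddy and Tadepalli proved that non-recursive Horn definitions are exactly learnable from entailment in polynomial time. We extend their theorem to all closed acyclic Horn programs whose intermediate predicates have bounded arity. The learner uses only equivalence and membership queries. It needs no derivation order, no subsumption test and no bound on the number of variables. For closed programs with cycles, its running time is exponential only in that arity and in the number of variables of the clauses whose heads can lie on a cycle. We show that the arity bound is necessary, and that the number of equivalence queries in the acyclic case is essentially optimal. Finally, we learn a class of recursive goal-decomposition rules with any number of variables in polynomial time.

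**Keywords** Horn Program, Recursion, Learning from Entailment, Queries, PAC-learning, Planning.

## §1 Introduction

In learning from entailment [7], the target is a set of Horn clauses, and a clause is a positive example if the target entails it. Reddy and Tadepalli [13] showed that a non-recursive Horn definition can be identified in polynomial time from equivalence and membership queries, whatever its arities, variables and function symbols. Their proof rests on the fact that no clause of such a target can use the conclusion of another. They asked what can be done for Horn programs, where clauses do chain.

Later work allowed chaining at a price. Arimura [4] learned acyclic programs without local variables, using hints from the teacher, or membership queries for a subclass. Reddy and Tadepalli [14] allowed local variables, but assumed a known derivation order and a polynomial-time subsumption procedure. Khardon [8] and Arias and Khardon [3] needed no such help, and the latter covered all *closed* programs, those whose proofs need no terms beyond the ones in the example. However, their algorithms are exponential in the largest arity and in the largest number of variables in a clause. None of these results contains the theorem of [13]. Konev et al. [9] record the question of whether closed programs can be learned in time polynomial in the number of variables.

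We answer this question positively for acyclic programs, and confine the exponential cost for all other closed programs. Call a predicate *intermediate* if it occurs both in a head and in a body of the target. Let $a$ bound the arity of these predicates, and let $N$ measure the size of the problem.

- Closed acyclic programs are exactly learnable in time $N^{O(a+1)}$. A target with $n$ clauses, each with at most $t$ distinct terms, takes at most $nt$ counterexamples (Theorem 3.1). The theorem of [13] is the case with no intermediate predicates.
- All closed programs are exactly learnable in time $N^{O(a+r+1)}$, where $r$ bounds the number of variables only in clauses whose heads can lie on a cycle (Theorem 3.2). This contains the learnability results of both [13] and [3] for definite clauses.
- The exponent must grow linearly with $a$, and a polynomial-time learner can be forced to take $n(t-1)$ counterexamples (Propositions 3.1 and 3.2).

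Like [4, 14], our algorithm adds to an example its consequences, and combines examples by least general generalization. It then asks whether one atom follows from all the others. A positive answer can only come from a single target clause, so no derivation order is needed. The learner never tests whether its hypothesis covers an example, which is NP-hard. Instead it reads instances of its own clauses off the generalizations that changed nothing. If these instances do not prove the example and no progress has been made, they point to a cycle in the target. Only the clauses that lead into cycles then need an exhaustive treatment.

Section 2 fixes the terminology. Section 3 gives the algorithm, its analysis and the lower bounds. Section 4 treats recursive goal-decomposition rules. Section 5 compares the results with earlier work.

## §2 Preliminaries

We use the standard notions of term, atom and substitution [11]. Constants are function symbols of arity 0.

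**Definition 2.1** A **clause** $B\to b$ has a finite set of atoms $B$ as its body and an atom $b$ as its head. A **Horn program** is a finite set of clauses. A predicate is **intermediate** in a program if it occurs in some head and in some body.

Throughout, $\Sigma$ is the target program. An *instance*, without further qualification, is $C\theta$ for a clause $C\in\Sigma$ and a substitution $\theta$ on the variables of $C$.

**Definition 2.2** We write $\mathrm{terms}(X)$ for the set of terms occurring in $X$, subterms included. A **domain** is a finite set of terms closed under subterms. An atom is **over** a domain $D$ if its arguments belong to $D$. A **scene** is a pair $(D,S)$, where $S$ is a finite set of atoms over the domain $D$.

Scenes may contain variables.

**Definition 2.3** A **derivation** of $b$ from a finite set of atoms $S$ is a sequence of instances in which every body atom is in $S$ or is an earlier head, and the last head is $b$. If $b\in S$, the empty sequence also counts. We write $S\vdash b$ if a derivation exists. The program $\Sigma$ is **closed** [3] if, whenever $S\vdash b$, some derivation uses only atoms over $\mathrm{terms}(S\cup\{b\})$.

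By soundness and completeness of forward chaining [11], $S\vdash b$ if and only if $\Sigma\models(S\to b)$. Also, $S\vdash b$ implies $S\sigma\vdash b\sigma$ for every substitution $\sigma$.

**Lemma 2.1** Let $\Sigma$ be closed, let $(D,S)$ be a scene, and let $b\notin S$ be an atom over $D$ with $S\vdash b$. Then $b$ has a derivation from $S$ over $D$ in which no head is in $S$, and every head but the last occurs in a later body. In particular, every head but the last has an intermediate predicate.

*Proof.* Take a shortest derivation over $D$. An instance that broke either condition could be deleted. □

**Proposition 2.1** Each of the following conditions implies that $\Sigma$ is closed.

(a) In every clause whose head predicate is intermediate, every term of the head occurs in the body.

(b) In every clause, every term of a body atom with an intermediate predicate occurs in the head.

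*Proof.* Take a shortest derivation of $b$ from $S$. Every head but the last occurs in a later body, and so has an intermediate predicate. Every body atom is in $S$ or is an earlier head, so it suffices to show that all heads are over $\mathrm{terms}(S\cup\{b\})$. This follows by induction from the first instance under (a), and from the last instance under (b). □

The programs of [14] satisfy (a), and those of [4] satisfy (b). A non-recursive Horn definition has no intermediate predicate, so it satisfies both.

**Definition 2.4** A clause **lies in** a set of atoms $M$ if its head and all its body atoms belong to $M$. Let $<_M$ be the transitive closure of the relation "$u$ is in the body of an instance that lies in $M$ and has head $b$". We write $<$ when $M$ is the set of all atoms.

An atom $b$ is **cyclic in** $M$ if $b<_M b$, and $M$ is **cycle-free** if it has no such atom. A clause of $\Sigma$ is **cyclic** if some instance $b$ of its head satisfies $b<b$. The program is **acyclic** if it has no cyclic clause.

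Substitutions take instances to instances. Therefore

$$M'\sigma\subseteq M\ \text{ and }\ u<_{M'}b\quad\Longrightarrow\quad u\sigma<_M b\sigma. \tag{1}$$

A program is acyclic if no predicate depends on itself. Structurally recursive definitions, such as the usual ones for `append` and `member`, are also acyclic, and they satisfy (b).

We next recall Plotkin's least general generalization [12], in the form of a product.

**Definition 2.5** If $s=f(s_1,\dots,s_j)$ and $s'=f(s'_1,\dots,s'_j)$, then $s\sqcap s'=f(s_1\sqcap s'_1,\dots,s_j\sqcap s'_j)$. For any other pair of terms, $s\sqcap s'$ is a variable $z_{s,s'}$ reserved for that pair. Atoms with the same predicate are combined argument by argument. For sets, $X\sqcap X'$ consists of all defined products of a member of $X$ with a member of $X'$. The **projections** $\pi_1$ and $\pi_2$ send $z_{s,s'}$ to $s$ and to $s'$.

The following facts are immediate by induction on terms.

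**Lemma 2.2**

1. $(s\sqcap s')\pi_1=s$ and $(s\sqcap s')\pi_2=s'$.
2. A product of two domains is a domain, and every atom $u$ over it equals $u\pi_1\sqcap u\pi_2$.
3. If $x\theta=x\theta_1\sqcap x\theta_2$ for every variable $x$ of a term or atom $w$, then $w\theta=w\theta_1\sqcap w\theta_2$.

## §3 Learning Horn Programs

We state the learning problem, develop the properties of saturated scenes, and then give the algorithm, first without cycles and then with them.

### 3.1 Learning Problem

**Definition 3.1** A *membership query* presents a clause and asks whether $\Sigma$ entails it. An *equivalence query* presents a Horn program $H$. The answer is *yes* if $H$ and $\Sigma$ are logically equivalent. Otherwise it is a *counterexample*, a clause entailed by exactly one of them. An algorithm *exactly learns* $\Sigma$ if it halts with an equivalent program.

As in [13], a membership query can be made ground by replacing its variables with new constants.

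From now on $\Sigma$ is closed. The learner is given a set $P$ of $p$ predicates, each of arity at most $a$, that includes all intermediate predicates. It may simply take all predicates of arity at most $a$ in the vocabulary. For non-recursive Horn definitions it may take $P=\emptyset$ and $a=0$. A **$P$-atom** is an atom whose predicate is in $P$. Predicates outside $P$, and all function symbols, may have any arity.

The target has $n$ clauses. Each has at most $l$ literals and at most $t$ distinct terms, where $t\ge1$. The longest example received has $k$ symbols. The learner does not know these four numbers. We put

$$\mu=l+pt^a,\qquad N=n+l+p+t+k.$$

### 3.2 Strong Compactness of Saturated Scenes

A non-tautological consequence of a non-recursive definition is subsumed by one of its clauses. This property, called strong compactness in [13], fails for programs. We recover it for scenes that already contain their intermediate consequences.

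**Definition 3.2** A scene $(D,S)$ is **saturated** if $S$ contains every $P$-atom $u$ over $D$ with $S\vdash u$.

A **step** of $(D,S)$ is a pair $(C,\theta)$, with $C\in\Sigma$, such that the body of $C\theta$ is contained in $S$, and its head is over $D$ but not in $S$. A **violation** is a step whose head is a $P$-atom.

A substitution $\sigma$ **embeds** $(D',S')$ in $(D,S)$ if $D'\sigma\subseteq D$, $S'\sigma\subseteq S$, and $S'$ contains every $P$-atom $u$ over $D'$ with $u\sigma\in S$.

Embeddings compose. Saturation can be tested with one membership query for each $P$-atom over $D$.

**Lemma 3.1**

1. A scene is saturated if and only if it has no violation.
2. If $\sigma$ embeds $(D',S')$ in $(D,S)$ and $(C,\theta)$ is a violation of $(D',S')$, then $(C,\theta\sigma)$ is a violation of $(D,S)$. So a scene embedded in a saturated scene is saturated.
3. If $(D_1,S_1)$ and $(D_2,S_2)$ are saturated, so is $(D_1\sqcap D_2,S_1\sqcap S_2)$.

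*Proof.* (1) The head of a violation is a derivable $P$-atom over $D$ that is missing from $S$. Conversely, apply Lemma 2.1 to such an atom. The first instance of the derivation gives a violation.

(2) The body is mapped into $S$. The head is mapped to a $P$-atom over $D$, which is outside $S$ by the last condition on embeddings.

(3) Let $u$ be a $P$-atom over $D_1\sqcap D_2$ with $S_1\sqcap S_2\vdash u$. Projecting gives $S_i\vdash u\pi_i$, so $u\pi_i\in S_i$ for $i=1,2$. By Lemma 2.2(2), $u\in S_1\sqcap S_2$. □

**Definition 3.3** A **frame** is a triple $F=(D,M,b)$, where $(D,M)$ is saturated and $b\in M$. We call $b$ its head.

- $F$ is **supported** if $M-\{b\}\vdash b$.
- A **witness** for $F$ is a step of $(D,M-\{b\})$ with head $b$.
- A clause $C\in\Sigma$ **covers** $F$ if some instance of $C$ lies in $M$ and has head $b$. Here the body may contain $b$.
- A **map** from $(D',M',b')$ to $F$ is a substitution $\sigma$ with $D'\sigma\subseteq D$, $M'\sigma\subseteq M$ and $b'\sigma=b$. It is an **isomorphism** if it renames variables one-to-one and both inclusions are equalities.

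A clause that covers a frame also covers every frame to which that frame maps. Two frames whose heads have the same predicate have a componentwise product $F_1\sqcap F_2$. It is a frame by Lemma 3.1(3), and the projections map it to $F_1$ and $F_2$.

**Lemma 3.2**

1. A frame is supported if and only if it has a witness.
2. If one clause covers both $F_1$ and $F_2=(D_2,M_2,b_2)$, and $b_2$ is not cyclic in $M_2$, then $F_1\sqcap F_2$ is supported.

*Proof.* (1) A witness is a derivation of length one. Conversely, let $(D,M,b)$ be supported. Let $c$ be the first head in the derivation of $b$ from $M-\{b\}$ given by Lemma 2.1. Either $c=b$, or $c$ is a derivable $P$-atom over $D$. In both cases $c\in M$. As $c\notin M-\{b\}$, we have $c=b$.

(2) Combine the two covering instances by Lemma 2.2(3). The resulting instance lies in the product and has the product's head. This head is not in its body, since otherwise the second projection would give $b_2<_{M_2}b_2$. □

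The next lemma shows that minimal bodies respect the derivation order, although the learner does not know that order.

**Lemma 3.3** Let $(D,G)$ be a scene and let $b\notin G$ be over $D$. Suppose that $G\vdash b$ and that no proper subset of $G$ derives $b$. Then $u<b$ for every $u\in G$. If $(D,M)$ is saturated and $G\cup\{b\}\subseteq M$, then $u<_M b$ for every $u\in G$.

*Proof.* Take the derivation of Lemma 2.1. By minimality, every $u\in G$ occurs in one of its bodies. Every head but the last occurs in a later body, so a chain of instances leads from $u$ to $b$. All heads before the last are $P$-atoms over $D$ derivable from $G$. In the second case they belong to $M$, so every instance of the derivation lies in $M$. □

Products make scenes grow. We use three operations to make a scene $(D,S)$ smaller or more general. The first two come from [3].

- *Dropping a term* $s\in D$ deletes from $D$ and $S$ everything in which $s$ occurs.
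- *Abstracting a non-variable term* $s\in D$ replaces all occurrences of $s$, in $D$ and in $S$, by one new variable $z$. We denote this replacement by $\rho$.
- *Dropping an atom* deletes it from $S$.

After a term or an atom other than a $P$-atom is dropped, the identity embeds the new scene in the old one. After an abstraction, $\{z\mapsto s\}$ does so, because it inverts $\rho$ and every atom over $\rho(D)$ is $\rho(u)$ for an atom $u$ over $D$.

**Definition 3.4** A step $(C,\theta)$ of $(D,S)$ is **tight** if $D=\mathrm{terms}(C)\theta$, and every non-variable term of $D$ equals $w\theta$ for a non-variable term $w$ of $C$.

If a scene has a tight step $(C,\theta)$, then $|D|\le t$, and $D$ has no more variables than $C$.

**Lemma 3.4** Let $(C,\theta)$ be a step of $(D,S)$ with head $c$, and suppose that it is not tight. Then either some abstraction $\rho$ gives a scene that has a step with head $\rho(c)$, or some term can be dropped so that $(C,\theta)$ remains a step.

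*Proof.* Suppose first that a non-variable $s\in D$ is not the image of any non-variable term of $C$. Abstract $s$, and put $x\theta'=\rho(x\theta)$ for each variable $x$ of $C$. We claim that $w\theta'=\rho(w\theta)$ for all terms $w$ of $C$. Indeed, if $w=f(w_1,\dots,w_j)$ then $w\theta\ne s$, so $\rho(w\theta)=f(\rho(w_1\theta),\dots,\rho(w_j\theta))$, and induction applies. Since $\rho$ is injective on atoms over $D$, $(C,\theta')$ is a step of the new scene with head $\rho(c)$.

Otherwise every non-variable term of $D$ has the form $f(w_1,\dots,w_j)\theta$ for a term $f(w_1,\dots,w_j)$ of $C$. Its immediate subterms are the $w_i\theta$. Hence the subset $\mathrm{terms}(C)\theta$ of $D$ is closed under subterms. As the step is not tight, some $s\in D$ is outside this subset. Then $s$ does not occur in $C\theta$, and it can be dropped. □

In a frame $(D,M,b)$, call an atom $u\in M-\{b\}$ **loose** if it is not a $P$-atom or if $M-\{u\}\nvdash u$. Dropping a loose atom preserves saturation.

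The procedure **Reduce** takes a supported frame. It repeatedly drops a term that does not occur in the head, abstracts a term (in the head too), or drops a loose atom, provided that the result is supported. It stops when no such operation is possible, and the resulting frame is called **reduced**. Composing the substitutions of the operations gives a map from the output to the input.

Every operation decreases the sum of $|D|$, $|M|$ and the number of non-variable terms of $D$. So Reduce runs in time polynomial in the size of its input.

**Lemma 3.5** In a reduced frame $(D,M,b)$, every witness is tight and has all the loose atoms in its body. Moreover, $|D|\le t$ and $|M|\le\mu$.

*Proof.* Tightness follows from Lemma 3.4. A loose atom outside the body of a witness could be dropped. A witness exists by Lemma 3.2, so $|D|\le t$. Finally, $M$ consists of $b$, at most $l-1$ loose atoms, and at most $pt^a$ other $P$-atoms. □

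**Lemma 3.6** Let $\sigma$ map a reduced frame $(D',M',b')$ to a reduced frame $(D,M,b)$. Suppose that $b$ is not cyclic in $M$ and that $\sigma$ is not an isomorphism. Then either $|D'|>|D|$, or $|D'|=|D|$ and $|M'|<|M|$. If $M$ is cycle-free, then $|D'|>|D|$.

*Proof.* Let $(C,\theta)$ be a witness for the first frame. The instance $C\theta\sigma$ lies in $M$ and has head $b$. Since $b$ is not cyclic in $M$, it is not in the body. So $(C,\theta\sigma)$ is a witness for the second frame. Both witnesses are tight, and hence

$$D=\mathrm{terms}(C)\theta\sigma=D'\sigma .$$

Thus $|D'|\ge|D|$. Suppose that equality holds, so that $\sigma$ is a bijection from $D'$ to $D$. By tightness, each non-variable term of $D$ has a non-variable preimage $w\theta$. So $\sigma$ sends variables to variables and is a renaming. It is not an isomorphism, so $M'\sigma\subsetneq M$ and $|M'|<|M|$.

We show that this case cannot occur when $M$ is cycle-free. Choose $u\in M-M'\sigma$ minimal under $<_M$. The atom $u$ is neither $b$ nor a body atom of $C\theta\sigma$. By Lemma 3.5 it is not loose. So $u$ is a $P$-atom and $(D,M,u)$ is supported. The body atoms of a witness for this frame precede $u$ under $<_M$, so they belong to $M'\sigma$. But $(D,M'\sigma)$ is a renamed copy of a saturated scene. Hence $u\in M'\sigma$, a contradiction. □

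### 3.3 Learnability of Acyclic Horn Programs

For a positive example $e=(B\to g)$, let $M(e)$ consist of the atoms of $B$, the atom $g$, and all $P$-atoms over $\mathrm{terms}(e)$ that are derivable from $B$. It takes at most $pk^a$ membership queries to compute. Every atom of $M(e)$ is derivable from $B$. So $(\mathrm{terms}(e),M(e),b)$ is a supported frame for each $b\in M(e)-B$.

The learner keeps a list $F_1,F_2,\dots$ of reduced frames, initially empty. Whenever it stores $F_i=(D_i,M_i,b_i)$, it finds a minimal $G_i\subseteq M_i-\{b_i\}$ with $G_i\vdash b_i$, by one pass of deletions. It then sets $h_i=(G_i\to b_i)$.

The hypothesis $H$ consists of the clauses $h_i$, together with the *table clauses* defined in Section 3.4. The algorithm is shown in Fig. 1. Its **basic version** omits the starred lines and has no table clauses.

```
Program-learn
1.  while the equivalence query on H returns a counterexample e do Update(e)
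2.  return H

Update(e), where e = (B → g) is a positive example
1.   D := terms(e);  M := M(e);  R := ∅
2.   for each b in M − B do
3.       E := (D, M, b)
4.       if some F_i ⊓ E is defined and supported then, for the least such i,
5.           F' := Reduce(F_i ⊓ E), with its maps σ to F_i and τ to E
6.           if σ is not an isomorphism then F_i := F'
7.           else if F_i was not created or changed in this call
                  then add the clause h_i σ⁻¹ τ to R
8.       else append Reduce(E) to the list
9.*  add to R all instances of table clauses that lie in M
10.  I := the closure of B under R
11.  if g ∈ I then undo all changes made by this call and return success
12.* Refine
13.  return failure
```

**Fig. 1** An algorithm to learn closed Horn programs

In line 5, $\sigma$ and $\tau$ are the map returned by Reduce followed by the two projections. In line 10 the members of $R$ are used as propositional clauses, with no further substitution.

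**Example 3.1** Let $P=\{\mathtt{ok}\}$, and let $\Sigma$ be

```
hub(x) → ok(x);    link(x,y) → ok(x);    ok(x), next(x,y), ok(y) → goal(x).
```

Suppose the first counterexample is `hub(c), next(c,c) → goal(c)`. No target clause subsumes it. Line 1 adds `ok(c)`. The frame with head `ok(c)` yields the first target clause. In the frame with head `goal(c)`, the atom `hub(c)` is loose and is dropped. This frame yields `ok(x), next(x,x) → goal(x)`.

Suppose the second counterexample is `link(c,d), next(c,d), hub(d) → goal(c)`. Line 1 adds `ok(c)` and `ok(d)`. The head `ok(c)` matches no stored frame, and yields the second target clause. The head `ok(d)` leaves the first frame unchanged. The product for `goal(c)` yields the third target clause. In contrast, the least general generalization of the two counterexamples themselves is not entailed by $\Sigma$. □

The next three lemmas hold for both versions of the algorithm.

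**Lemma 3.7** At all times $\Sigma\models H$. If Update$(e)$ succeeds, then $H$ is unchanged and $H\models e$.

*Proof.* Every clause placed in $H$ is a consequence of $\Sigma$ by construction. Every member of $R$ is an instance of a clause that was in $H$ when the call began. □

So every counterexample is positive and makes Update fail. It remains to bound the number of failing calls. Successful calls leave no trace, and we omit them from the history.

**Definition 3.5** A position of the list becomes **settled** when it is first used, in line 4 or line 8, for an atom $b$ that is not cyclic in $M$. A failing call is **productive** if it settles a position or changes the frame at a position that is already settled. Other failing calls are **unproductive**.

These notions belong to the analysis. The learner need not recognize them.

**Lemma 3.8** At most $n$ positions become settled, and there are at most $nt\mu$ productive calls. If $M(e)$ is cycle-free for every example $e$, there are at most $nt$ productive calls.

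*Proof.* Maps compose. So the frame at a position maps to all earlier frames at that position, and to every frame $E$ for which the position has been used.

Suppose that one clause $C$ covers the frames at two settled positions $i<j$. Let $E$ be the frame that settled $j$, and let $F$ be the frame held at position $i$ at that moment. Then $C$ covers $F$ and $E$. By Lemma 3.2(2), $F\sqcap E$ is supported. So line 4 would have chosen a position no later than $i$, a contradiction. Every stored frame is covered by some clause, so at most $n$ positions are settled.

A frame at a settled position maps to the frame that settled it. By (1), its head is not cyclic in its own set of atoms. By Lemma 3.6, every later change increases the pair $(|D_i|,-|M_i|)$ lexicographically. The second coordinate has at most $\mu$ values. The first has at most $t$ values, because an empty domain stays empty. So a position accounts for at most $t\mu$ productive calls, including the one that settles it.

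If all the sets $M(e)$ are cycle-free, then so are all the sets $M_i$, by (1). Every change then increases $|D_i|$, and a position accounts for at most $t$ productive calls. □

**Lemma 3.9** In an unproductive call, let $b\in M-B$ be an atom that is not cyclic in $M$. Then $R$ contains a clause with head $b$ whose body atoms $u$ all satisfy $u<_M b$.

*Proof.* Since the call is unproductive, the position $i$ used for $b$ was settled before the call, and it does not change during the call. So line 7 adds the image of $h_i$ under a map from $F_i$ to $E$. The claim follows from Lemma 3.3 and (1). □

**Theorem 3.1** Let $\Sigma$ be closed. Apply the basic version of Update to any sequence of positive examples $e$ for which $M(e)$ is cycle-free. Then at most $nt$ calls fail, $H$ has at most $n$ clauses, and each call takes time $N^{O(a+1)}$.

In particular, closed acyclic Horn programs are exactly learnable from equivalence and membership queries in time $N^{O(a+1)}$, with at most $nt$ counterexamples.

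*Proof.* Suppose that a call is unproductive. By Lemma 3.9 and induction along $<_M$, we have $I=M$. Then $g\in I$ and the call succeeds, a contradiction. So all failing calls are productive. Also, every position is settled when it is created. Lemma 3.8 gives both counts.

For the running time, $|D|\le k$ and $|M|\le k+pk^a$. By Lemma 3.5, a product in line 4 has at most $tk$ terms and $\mu|M|$ atoms. Every term handled has an instance that occurs in an example, so it has at most $k$ symbols. Every atom has at most $\max(a,k)$ arguments. Thus all objects have size $N^{O(a+1)}$, and every operation of the call takes time polynomial in that size.

If $\Sigma$ is acyclic, every set of atoms is cycle-free. The last statement then follows from Lemma 3.7. □

By Lemma 3.3, the hypotheses are acyclic when the target is. They are non-recursive Horn definitions when the target is one.

### 3.4 Learnability of Horn Programs with Cycles

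Now let $\Sigma$ be any closed program. The learner is given a number $r$ such that every cyclic clause has at most $r$ variables. The other clauses are unrestricted.

Besides its list of frames, the learner keeps a *table*, initially empty. For each domain $D'$ that has arisen in line 4 of Fig. 2, the table holds a list $L_{D'}$ of sets $S_1,S_2,\dots$ such that the scenes $(D',S_i)$ are not saturated. We call these sets *entries*.

For each entry $S_i$, and each $P$-atom $c\notin S_i$ over $D'$ with $S_i\vdash c$, there is one **table clause** $G\to c$. Here $G$ is a minimal subset of $S_i$ with $G\vdash c$. These clauses are recomputed when the entry changes.

```
Refine   (uses D, M, R and I of the current call)
1.  Form the graph on M − I with an edge from u to c whenever a clause of R
    has head c and has u in its body. Let Z be a strongly connected
    component that no edge enters from outside.
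2.  if (D, M − Z) is saturated then return
3.  Starting from (D, M − Z), drop terms, abstract terms, and drop atoms
    other than P-atoms, as long as some such operation leaves the scene
    unsaturated. Let (D', S) be the result.
4.  if D' has more than r variables then return
    else rename the variables of (D', S) as x_1, ..., x_j
5.  if some S_i in L_D' has S_i ∩ S ≠ S_i and (D', S_i ∩ S) unsaturated
    then replace the first such S_i by S_i ∩ S
    else append S to L_D'
```

**Fig. 2** Refine: the treatment of cycles

The graph in line 1 is not empty, since $g\notin I$. Line 5 is the update rule of Angluin, Frazier and Pitt [2] for propositional Horn sentences. The choice of $Z$ ensures that, in unproductive calls, this rule sees only violations of cyclic clauses.

**Lemma 3.10** In every failing call, $M-Z$ is closed under $R$. In an unproductive call, $c<c$ for every $c\in Z$.

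*Proof.* All clauses of $R$ lie in $M$. Suppose that one has its body in $M-Z$ and its head in $Z$. No edge enters $Z$ from outside, so the body is contained in $I$. Then the head is in $I$, a contradiction.

By Lemma 3.3 and (1), an edge from $u$ to $c$ implies $u<c$. If $Z$ contains an edge, the second claim follows from strong connectivity. Otherwise $Z=\{c\}$ and no edge ends at $c$. A clause of $R$ with head $c$ would have its body in $I$, so there is no such clause. Since $c\notin B$, Lemma 3.9 shows that $c$ is cyclic in $M$. □

**Lemma 3.11** Whenever Refine reaches line 5, the scene $(D',S)$ embeds in $(D,M-Z)$, all its violations are tight, and $|S|<\mu$. In an unproductive call, Refine does reach line 5, and every violation of $(D',S)$ uses a cyclic clause.

*Proof.* The operations of lines 3 and 4 give embeddings. By Lemmas 3.4 and 3.1(1), a violation that is not tight would allow a further operation in line 3. The scene has a violation, so $|D'|\le t$. The body of this violation contains every atom of $S$ that is not a $P$-atom, since any other such atom could be dropped. Hence $|S|\le l-1+pt^a$.

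Now let the call be unproductive. By Lemma 3.10, the atoms of $Z$ have intermediate predicates, so they are $P$-atoms. They are derivable from $B\subseteq M-Z$. So Refine passes line 2.

Since $(D,M)$ is saturated, the head of any violation of $(D,M-Z)$ is in $Z$. The clause of such a violation is therefore cyclic. By Lemma 3.1(2), the same holds for the violations of $(D',S)$. These are tight, so $D'$ has at most $r$ variables, and Refine passes line 4. □

**Lemma 3.12** No two entries of the same list $L_{D'}$ have a common violation.

*Proof.* Following [2], we prove a stronger invariant: if $i<j$, then no violation of $(D',S_j)$ has its body contained in $S_i$.

Consider an execution of line 5. We first claim that if a violation of $(D',S)$ has its body in $S_i$, then $S_i$ passes the test of line 5. That violation is also a violation of $(D',S_i\cap S)$, so we need only exclude $S_i\subseteq S$.

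Suppose that $S_i\subseteq S$, and let $c$ be the head of the violation. Then $c\notin S_i$ and $S_i\vdash c$. So there is a table clause $G\to c$ with $G\subseteq S$. Let $\sigma$ be the embedding of Lemma 3.11. We have $G\sigma\subseteq M-Z$, and $c\sigma\in M$ by saturation. Hence line 9 of Update put $G\sigma\to c\sigma$ in $R$. By Lemma 3.10, $c\sigma\in M-Z$. Since $\sigma$ is an embedding, $c\in S$. This contradiction proves the claim.

If $S$ is appended, no entry passed the test, and the claim gives the invariant. Suppose instead that $S_j$ is replaced by $S_j\cap S$. A violation of the intersection is a violation of $S_j$ or of $S$. Its body is in no earlier entry, by the invariant in the first case and by the claim in the second. Pairs in which $S_j$ is the earlier entry remain correct, because $S_j$ only shrinks. □

We can now prove the main theorem.

**Theorem 3.2** Closed Horn programs whose intermediate predicates have arity at most $a$, and whose cyclic clauses have at most $r$ variables, are exactly learnable from equivalence and membership queries in time $N^{O(a+r+1)}$. On any sequence of positive examples, Update fails at most

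$$Q=n\mu\,(t^r+2t\mu)$$

times. In particular, the learner takes at most $Q$ counterexamples.

*Proof.* Call an entry *clean* if it was created and modified only in unproductive calls. A call touches at most one entry. By Lemma 3.8, at most $nt\mu$ entries are not clean.

A clean entry of $L_{D'}$ is an intersection of sets $S$ produced by unproductive calls, all with domain $D'$. Each of its violations is a violation of one of those sets. By Lemma 3.11, it is tight and uses a cyclic clause.

Choose one violation $(C,\theta)$ for each clean entry. It determines the list, since $D'=\mathrm{terms}(C)\theta$. By Lemma 3.12 it therefore determines the entry.

We count the possible substitutions $\theta$ for a cyclic clause $C$ with $v\le r$ variables. By tightness and line 4, the variables of $D'$ are among $x_1,\dots,x_v$. Give each variable $y$ of $C$ a label as follows. If $y\theta=x_i$, the label is $i$. Otherwise it is a non-variable term $w$ of $C$ with $w\theta=y\theta$. There are $|\mathrm{terms}(C)|\le t$ possible labels.

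The labels determine $\theta$. To see this, let $\theta$ and $\theta'$ have the same labels. We show $w\theta=w\theta'$ for all terms $w$ of $C$ by induction on the length of $w\theta$. For each length we treat non-variables first. If $w=f(w_1,\dots,w_j)$, then the $w_i\theta$ are shorter, and induction applies. If $w$ is a variable, its label either gives its value directly or names a non-variable term that has already been treated.

So there are at most $nt^r$ clean entries, and at most $nt^r+nt\mu$ entries in all. No entry is ever deleted. Each is created once and shrinks at most $\mu-1$ times. By Lemma 3.11, every unproductive call creates or shrinks an entry. The number of failing calls is therefore at most

$$nt\mu+\mu(nt^r+nt\mu)\le Q.$$

The size bounds in the proof of Theorem 3.1 still hold. The list has at most $(Q+1)(k+pk^a)$ frames, and there are at most $Qpt^a$ table clauses. Each table clause has at most $r$ variables, so line 9 tries at most $k^r$ substitutions for it. Line 3 of Refine terminates by the same measure as Reduce, and each of its tests takes at most $pk^a$ queries. The total time is $N^{O(a+r+1)}$. □

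The usual conversion to PAC-learning [1] evaluates hypotheses on examples. As ten Cate et al. [6] point out, that is NP-hard already for non-recursive definitions. Update makes the evaluation unnecessary.

**Corollary 3.1** For fixed $a$ and $r$, the programs of Theorem 3.2 are PAC-learnable with membership queries in polynomial time. For fixed $a$, the same holds for all closed programs under every distribution whose positive examples $e$ have cycle-free $M(e)$.

*Proof.* Draw examples and apply Update to the positive ones, using the basic version for the second statement. Start a new stage after each failure. In stage $j$, halt and output $H$ if $\lceil\varepsilon^{-1}\ln(2^j/\delta)\rceil$ examples pass without a failure.

By Lemma 3.7, every example that $H$ misclassifies causes a failure. So stage $j$ outputs a hypothesis of error above $\varepsilon$ with probability at most $\delta2^{-j}$. These probabilities sum to at most $\delta$. There are at most $Q+1$ stages in the first case, and at most $nt+1$ in the second. □

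### 3.5 Lower Bounds

Both bounds in this section use an adversary that keeps many targets consistent with its answers, in the manner of [1]. Neither needs a complexity assumption. The first shows that the exponent in Theorem 3.1 is of the right order.

**Proposition 3.1** Let $a\ge1$, $d\ge2$ and $m=\lceil a\log_2 d\rceil$. There is a family of closed acyclic programs of length $O(m(d+a))$, with all arities at most $a$, that has the following property. Every exact learner whose hypotheses are Horn programs over the same vocabulary can be forced to ask queries of total length at least $d^a-1$. The counterexamples have length $O(d+m)$.

*Proof.* Let $K=\{U(c_1),\dots,U(c_d)\}$, where the $c_i$ are constants. Let $A_i$, $A'_i$ and $G$ be predicates of arity 0. For $w\in\{c_1,\dots,c_d\}^a$, let $\Sigma_w$ consist of

$$K,A_i\to T_i(w),\qquad K,A'_i\to T_i(w)\qquad(1\le i\le m),$$

$$T_1(w),\dots,T_m(w)\to G.$$

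These programs are acyclic and pairwise inequivalent. They are closed by Proposition 2.1(a). Initially every $w$ is live. The adversary keeps all its answers correct for every live $w$.

On a membership query $B\to b$, it discards each $w$ for which some $T_i(w)$ occurs in the query. For all remaining $w$ the answer is the same. It is *yes* exactly when $b\in B$, or when $b=G$ and $B$ contains $K$ and meets every pair $\{A_i,A'_i\}$.

Consider an equivalence query $H$ with fewer than $2^m$ clauses. Call a set $S$ a *selection* if it consists of $K$ and exactly one atom from each pair. There are three cases.

1. $H\models(S\to u)$ for some selection $S$ and some atom $u\notin S\cup\{G\}$. Return this clause. At most one $\Sigma_w$ entails it, and that $w$ is discarded.
2. Otherwise, if $H\not\models(S\to G)$ for some selection $S$, return this clause. Every $\Sigma_w$ entails it.
3. Otherwise $H$ derives $G$ from each selection in a single step. One clause of $H$ must serve two different selections $S$ and $S'$. Its body atoms of arity 0 belong to both, so $H\models(S\cap S'\to G)$. Return this clause. No $\Sigma_w$ entails it.

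A query discards no more tuples than its length. While the total length is below $d^a-1$, every hypothesis has fewer than $2^m$ clauses and at least two tuples are live. So the learner cannot halt correctly. □

For $d=2$ the targets have length $O(a^2)$. Thus polynomial-time learning of this kind is impossible without a bound on $a$, even for programs with only two levels.

The second bound shows that the count $nt$ in Theorem 3.1 is optimal up to an additive term $n$.

**Proposition 3.2** Let $n\ge1$ and $t,m\ge2$. There is a family of function-free non-recursive Horn definitions of length $O(ntm)$, with $n$ clauses of $t$ terms each, that has the following property. Every exact learner, with any hypothesis language, can be forced either to take $n(t-1)$ counterexamples, or to ask membership queries containing at least $2^m-2$ atoms in all. The counterexamples have length $O(tm)$.

*Proof.* All clauses have a head $G$ of arity 0. For $1\le i<t$, the body of clause $j$ has one literal $T_{j,i}(x_0,y_1,\dots,y_m)$. Each $y_s$ is $x_0$ or $x_i$, and at least one is $x_i$. Thus each of the $n(t-1)$ literals has $2^m-1$ possible *patterns*.

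The adversary keeps a set of live patterns for each literal that it has not yet fixed. Let $\Sigma^0$ be the definition in which every unfixed literal is replaced by $T_{j,i}(x_0,\dots,x_0)$.

An atom whose arguments are not all equal is an instance of at most one pattern. On a membership query, the adversary discards these patterns for the unfixed literals. With any remaining pattern, an unfixed literal matches exactly those atoms of the query that have its predicate and have all arguments equal. The variable $x_i$ occurs in no other literal of the clause. So every choice of live patterns gives the same answer as $\Sigma^0$, and the adversary returns that answer.

On an equivalence query, the adversary picks an unfixed literal and two live patterns $\alpha$ and $\beta$ for it. Let $e$ be the clause of $\Sigma^0$ that contains this literal, with the literal changed to $\alpha$. If the literal is fixed to $\alpha$, every remaining target entails $e$. If it is fixed to $\beta$, none does. The adversary makes the choice on which the hypothesis is wrong, and returns $e$.

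While the membership queries contain fewer than $2^m-2$ atoms, every unfixed literal has two live patterns. The learner cannot halt correctly while such a literal remains, and each counterexample fixes only one literal. □

## §4 Learnability of Goal-Decomposition Rules

Reddy and Tadepalli [13] encode a goal-decomposition rule as a Horn clause whose literals carry two situation parameters. A hierarchy of rules becomes a Horn program, together with the transitivity clause for a predicate `not-after`. Their learner treats one goal at a time, with the rules for its subgoals already known.

Suppose that no goal depends on itself, that the goals have bounded arity, and that each rule mentions the terms of its goal in its body. The program is then closed, and transitivity is its only cyclic clause. Theorem 3.2, with $r=3$, learns the whole hierarchy in polynomial time, without being told the order of the goals.

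Recursive rules give cyclic clauses, which may have many variables. However, a subgoal normally takes less time than the goal it serves. We show that this is enough for polynomial-time learning, even if the counterexamples do not respect the order of time.

### 4.1 Removing Cycles from Counterexamples

**Definition 4.1** A **seed** for $\Sigma$ is a saturated scene $(D_0,M_0)$ such that $M_0$ is cycle-free and every clause of $\Sigma$ has an instance that lies in $M_0$.

**Theorem 4.1** For fixed $a$, a learner that is given a seed for a closed program $\Sigma$ can learn $\Sigma$ exactly, with at most $nt$ counterexamples, in time polynomial in $N$ and the size of the seed.

*Proof.* We use the basic version of Update. Given a counterexample $e=(B\to g)$, let $D=\mathrm{terms}(e)$, $M=M(e)$ and $J=B$. While $g\notin J$, do the following.

1. By membership queries, find $c\in M\sqcap M_0$ such that $c\pi_1\notin J$ and $J\sqcap M_0\vdash c$.
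2. Call Update on $e'=(J\sqcap M_0\to c)$.
3. Add $c\pi_1$ to $J$.

The atom $c$ exists. Indeed, $J\vdash g$, so Lemma 2.1 gives an instance $C\theta_1$ with its body in $J$ and its head in $M-J$. The same clause has an instance $C\theta_2$ that lies in $M_0$. By Lemma 2.2(3), the product of the two heads is a suitable $c$. The loop ends after at most $|M|$ rounds.

The scene $(D\sqcap D_0,M\sqcap M_0)$ is saturated, so $M(e')\subseteq M\sqcap M_0$. The projection $\pi_2$ sends this set into $M_0$. By (1), $M(e')$ is cycle-free. By Theorem 3.1, at most $nt$ calls fail during the whole run. Each call takes polynomial time, since $e'$ has polynomial length.

Suppose that all calls made for $e$ succeed. Then the unchanged hypothesis $H$ entails each $e'$. Applying $\pi_1$, it entails each clause $J\to c\pi_1$, and so it entails $e$. This is impossible for a counterexample. Hence every counterexample causes at least one failure. □

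### 4.2 Recursive Rules as Timed Programs

For the following class, the learner can build the seed itself.

**Definition 4.2** Let some predicates of arity at least 2 be declared **timed**. The **time graph** of a clause has an edge from $x$ to $y$ for each timed body atom $q(x,y,\dots)$. A program without constants or other function symbols is **timed** if every clause has a timed head $q(x,y,\dots)$ and satisfies three conditions.

1. Every variable of the head occurs in the body.
2. The time graph is acyclic and has a nonempty path from $x$ to $y$.
3. The edge of each body atom with an intermediate predicate is on a path from $x$ to $y$ that has at least two edges.

Here the head records the whole interval in which the goal is achieved. The encoding in [13] records only the final situation.

**Example 4.1** The following program is timed, with `move`, `open` and `go` as the timed predicates.

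```
move(s0,s1,x,y) → go(s0,s1,x,y)
go(s0,s1,x,y), door(d,y,z), open(s1,s2,d), go(s2,s3,y,z) → go(s0,s3,x,z)
```

Both clauses are cyclic, as one sees by identifying all variables. The usual linear and nonlinear definitions of transitive closure are also timed. □

**Corollary 4.1** Timed programs over a known vocabulary of bounded arity are exactly learnable in polynomial time, with at most $nt$ counterexamples. The numbers of clauses, variables and recursive calls are unrestricted.

*Proof.* A timed program is closed by Proposition 2.1(a). Let $P$ be the whole vocabulary. Let $V_m$ consist of all atoms over $\{z_1,\dots,z_m\}$, except the timed atoms $q(z_i,z_j,\dots)$ with $i\ge j$. It has at most $pm^a$ atoms.

In an instance whose body is in $V_m$, indices increase along the edges of the time graph. By conditions 1 and 2, its head is in $V_m$. So the scene is saturated.

Call $j-i$ the duration of $q(z_i,z_j,\dots)$. By condition 3, in an instance that lies in $V_m$, each body atom with an intermediate predicate has a smaller duration than the head. All atoms on a cycle have intermediate predicates, so $V_m$ is cycle-free.

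If $m\ge t$, numbering the variables of a clause in a topological order of its time graph gives an instance that lies in $V_m$. So $V_m$ is then a seed.

The learner does not know $t$. It starts with $m=1$, and increases $m$ by one whenever step 1 in the proof of Theorem 4.1 finds no atom. Thus $m$ never exceeds $t$. The rest of that proof uses only saturation and cycle-freeness, which hold for every $m$. □

## §5 Discussion

Theorem 3.1 contains the theorem of Reddy and Tadepalli [13], with its unbounded arities and function symbols. It also contains the acyclic classes of Arimura [4] and of Reddy and Tadepalli [14], without hints, a derivation order or a subsumption procedure.

The theorem adds something even for a single definition, because its number of counterexamples does not depend on their length. The algorithm of [13] generalizes terms only by combining examples. On the target $A(x)\to G$, it can be given $A(f^j(c))\to G$ for one decreasing value of $j$ after another.

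The closest result for programs with cycles is that of Arias and Khardon [3], which builds on Khardon [8]. Taking $P$ to be all predicates, and $r$ to bound the variables of all clauses, recovers their learnability theorem for definite clauses. In Theorem 3.2, predicates that are not intermediate no longer contribute to the exponent, and neither do clauses that are not cyclic.

Other work has changed the queries or the shape of the clauses. Krishna Rao and Sattar [10] and Selman and Fern [15] use richer queries. Konev et al. [9] learn recursive rules with unary heads and tree-shaped bodies in polynomial time, and their class is incomparable with ours. Ten Cate, Dalmau and Kolaitis [5] learn schema mappings, which have several head predicates but no intermediate ones. Ten Cate et al. [6] PAC-learn unions of conjunctive queries with membership queries and no NP oracle. Corollary 3.1 extends that result to programs.

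Several ingredients are borrowed. Saturation followed by least general generalization appears in [4, 14]. Removing premises before their consequences appears in [13, 14], where the order is known. Dropping and abstracting terms comes from [3], and the counting of tight instances is close to the counting of inequated clauses there. The table is maintained by the rule of [2].

The new parts are the use of frames in place of a derivation order, the extraction of hypothesis instances from unchanged frames, and the isolation of cyclic clauses through the component $Z$. The product with a seed then carries the acyclic result over to recursive targets.

We have not given an algorithm that is polynomial in $r$ for arbitrary closed programs, and our lower bounds do not address that parameter. Our definition of a cyclic clause also includes the base cases of a cyclic definition. It would be useful to know whether those clauses can be left out of the exponent, and whether linear recursion can always be learned in polynomial time.
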